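# An Exact Criterion for the Small-Stepsize Convergence of Popov-type Algorithms on Pseudo-monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a class of constant-coefficient algorithms with arbitrary finite memory, a strictly A-stable implicit part, and one operator value and at most two projections per iteration. It contains Popov's algorithm and the forward-reflected-backward, projected reflected gradient and golden ratio algorithms. We prove that such an algorithm converges, for all small stepsizes, on every solvable Lipschitz variational inequality that is pseudo-monotone on its feasible set if and only if two conditions hold: its coefficients satisfy one linear inequality, and it evaluates the operator only at feasible points. In infinite dimensions the convergence is weak and the operator is assumed sequentially weakly continuous. If either condition fails, then for every stepsize some finite-dimensional strongly pseudo-monotone problem has a non-convergent run. For one-projection algorithms and operators monotone on the whole space, we obtain a strictly weaker necessary and sufficient condition and the exact order of the last-iterate residual. Within this class, we thereby determine when small-stepsize convergence carries over from monotone to pseudo-monotone problems.

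**Mathematics Subject Classification (2020).** 47J20, 49J40, 65K15.

**Key Words.** Variational inequality; Popov's algorithm; pseudo-monotonicity; multistep method; linear convergence.

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $K\subset H$ is nonempty, closed and convex, and $F:H\to H$ is Lipschitz continuous with constant $L>0$. The variational inequality $\mathrm{VI}(K,F)$ asks for $u^*\in K$ with

$$\langle F(u^*),u-u^*\rangle\ge0\quad\forall u\in K. \tag{1}$$

We always assume that a solution exists.

Popov's algorithm [16] needs a single value of $F$ per iteration. So do the projected reflected gradient [11], forward-reflected-backward [13] and golden ratio [12] algorithms. Using a Lyapunov function with longer memory, Hai, Trinh and Vuong [6] proved that Popov's algorithm solves pseudo-monotone problems for stepsizes $\lambda<1/(2L)$, with a linear rate under strong pseudo-monotonicity. Their paper belongs to a large literature in which methods for monotone operators are carried over to pseudo-monotone ones, one method at a time (see also [1, 9, 19]). For the projected reflected gradient algorithm they obtain this extension only when $K=H$. We ask which algorithms can be carried over.

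We answer this question for the class defined in Section 3. Each of its members has a number $\kappa$, an affine function of its normalized coefficients. We call a member *feasible* if its evaluation points are projections onto $K$ or convex combinations of such projections. Our main result, Theorem 5.1, is the following equivalence.

> An algorithm of the class converges weakly, for all small $\lambda L$, whenever $F$ is pseudo-monotone and sequentially weakly continuous on $K$, if and only if it is feasible and $\kappa>0$.

Both obstructions occur at every stepsize. If $\kappa\le0$, a strongly pseudo-monotone equation in the plane has an exponentially divergent run. This excludes every second-order accurate member of the class. If the algorithm is not feasible, it cycles on a problem that is strongly pseudo-monotone on $K$. This applies to the projected reflected gradient algorithm, so the restriction $K=H$ in [6] cannot be dropped when pseudo-monotonicity is assumed on $K$ only.

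Neither condition is necessary for monotone problems. In Theorem 6.1 we show that a one-projection algorithm of the class solves, with small stepsizes, all constrained problems with $F$ monotone on $H$ exactly when it solves the planar rotation of [6, Example 3.1]. For instance, the projected Adams–Bashforth methods of orders three and four solve all these monotone problems, yet fail on pseudo-monotone ones.

The closest results that we know concern one-parameter families and monotone operators. Ou, Themelis and Latafat [15] showed that the reflection coefficient in the forward-reflected-backward algorithm must exceed $1/2$, and that this suffices for small stepsizes. Soe, Tam and Vetrivel [18] found the sharp range $(1,3)$ for the golden ratio parameter. Both thresholds are instances of $\kappa>0$. These papers give explicit stepsizes and allow general proximal terms, which we do not. Last-iterate rates of order $k^{-1/2}$ for Popov's and the reflected gradient algorithms on monotone problems are in [2, 3, 5]. Ranocha [17] showed that linear energy stability of Runge–Kutta methods can fail for nonlinear semibounded operators.

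Our proofs combine Dahlquist's theorem [4], the multiplier technique of [10, 14, 20], and an averaging inequality of the kind introduced by Zarantonello [21].

Section 2 collects these tools. Sections 3 and 4 prove weak and linear convergence. Section 5 constructs the counterexamples, Section 6 treats monotone operators, and Section 7 lists what remains open.

## 2 Preliminaries

The operator $F$ is *pseudo-monotone on $K$* if, for $u,v\in K$, the inequality $\langle F(v),u-v\rangle\ge0$ implies $\langle F(u),u-v\rangle\ge0$. It is *$\mu$-strongly pseudo-monotone on $K$* if the conclusion holds with $\mu\|u-v\|^2$ in place of $0$, where $\mu>0$. By Minty's lemma (see [6, Proposition 2.1] and [8]), in the pseudo-monotone case $u^*\in K$ solves (1) if and only if $\langle F(y),y-u^*\rangle\ge0$ for all $y\in K$. We write $P_K$ for the projection, $N_K$ for the normal cone, and
$$\operatorname{res}(u)=\operatorname{dist}(0,F(u)+N_K(u)).$$

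Let $q$ be the shift $(qy)^k=y^{k-1}$, and put $\Delta=1-q$ and $s=2-q-q^{-1}$. All Laurent polynomials $A(q)$ have real coefficients, and $A^*(q)=A(1/q)$. On the unit circle, $A^*=\bar A$, $s=|1-q|^2$, and $\operatorname{Re}A$ is a polynomial in $s$.

We often omit the index $k$. For a scalar or vector sequence $y$, let $[y]_k$ be the maximum of $\|y^{k+j}\|$ over $|j|\le w$. The window $w$ may be enlarged from one estimate to the next, which happens finitely many times.

A *local form* in sequences $y,z$ is a finite sum $\sum c_{ij}\langle y^{k-i},z^{k-j}\rangle$. Its *symbol* is $\sum c_{ij}q^{j-i}$. Thus $\langle A_1y,A_2z\rangle$ has symbol $A_1^*A_2$.

**Lemma 2.1** *(a) Two local forms with the same symbol differ by $\Delta Q$ for a local form $Q$. When $y=z$, it suffices that the real parts of the symbols agree on the unit circle.*

*(b) Suppose that $\langle\Delta A_1y,A_2y\rangle=Q_1(\Delta y,\Delta y)+\Delta Q(y,y)$ for all $y$, with local forms $Q_1,Q$. Then*
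$$Q(y,y)=\tfrac12A_1(1)A_2(1)\|y\|^2+O([y][\Delta y]).$$

**Proof.** (a) Each term is a shift of some $\langle y^k,z^{k-j}\rangle$, and $1-q^i$ is divisible by $\Delta$. If $y=z$, the terms with $j$ and $-j$ are also shifts of each other.

(b) We have $Q=c\|y\|^2+O([y][\Delta y])$, where $c$ is the sum of the coefficients of $Q$. Insert $y^k=k\xi$ and compare the terms linear in $k$. ■

**Theorem 2.1** (Dahlquist [4]; see [7, Section V.6]) *Let $\rho,\sigma$ be coprime polynomials of maximal degree $r_0\ge1$, with $\operatorname{Re}(\rho/\sigma)>0$ for $|q|<1$. There is a positive definite matrix $(g_{ij})_{0\le i,j<r_0}$ such that, for every sequence $y$, the numbers $G_k=\sum g_{ij}\langle y^{k-i},y^{k-j}\rangle$ satisfy $\langle\rho y,\sigma y\rangle\ge\Delta G$.*

**Lemma 2.2** *Let $f:H\to H$ be monotone and $\varepsilon$-Lipschitz. For a convex combination $\bar y=\sum\pi_iy_i$, put $\bar f=\sum\pi_if(y_i)$. Then*
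$$\|f(\bar y)-\bar f\|^2\le4\varepsilon\mathcal D,\qquad \mathcal D=\sum_{i<j}\pi_i\pi_j\langle f(y_i)-f(y_j),y_i-y_j\rangle .$$

**Proof.** For every $\xi\in H$,
$$0\le\sum\pi_i\langle f(\bar y+\xi)-f(y_i),\bar y+\xi-y_i\rangle=\langle f(\bar y+\xi)-\bar f,\xi\rangle+\mathcal D .$$
The right side is at most $\langle f(\bar y)-\bar f,\xi\rangle+\varepsilon\|\xi\|^2+\mathcal D$. Minimize over $\xi$. ■

## 3 Convergence Analysis

A *Popov-type algorithm* is given by polynomials $\rho,\sigma,\beta,\gamma,\delta$ with the following properties.

- **(A1)** $\rho=\Delta\tilde\rho$, $\ \tilde\rho(1)=\sigma(1)=\beta(1)=\gamma(1)=1$, and $\beta(0)=0$.
- **(A2)** $\rho,\sigma$ are coprime, $\sigma\ne0$ for $|q|\le1$, and $\operatorname{Re}(\rho/\sigma)>0$ for $|q|=1$, $q\ne1$.
- **(A3)** Either $\delta=0$ (*type I*), or $\delta(0)=0$ and $\delta(1)>0$ (*type II*).

Condition (A1) expresses consistency and explicitness in $F$. Condition (A2) is strict A-stability of the part that handles the constraint, and it holds for $\rho=1-q$, $\sigma=1$. By the minimum principle, $\operatorname{Re}(\rho/\sigma)>0$ in the open disc. Hence $\tau:=\sigma(0)/\rho(0)>0$, and $\tilde\rho$ has no zero in the closed disc. Subscripts denote coefficients, and $r$ bounds the degrees of $\rho,\beta,\delta,\gamma\sigma$.

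**Popov-type Algorithm**

**Data:** $\lambda>0$ and $x^j,v^j\in H$ for $-r\le j<0$.

**Step 0:** Set $k=0$.

**Step 1:** Compute
$$u^k=P_K\Big(\sum_{j\ge1}(\sigma_j-\tau\rho_j)x^{k-j}-\tau\lambda\sum_{j\ge1}\beta_jF(v^{k-j})\Big),$$
and determine $x^k$ from $(\sigma x)^k=u^k$.

**Step 2:** For type I, set $v^k=(\gamma\sigma x)^k$. For type II, set
$$v^k=P_K\Big((\gamma\sigma x)^k-\lambda\sum_{j\ge1}\delta_jF(v^{k-j})\Big).$$
Increase $k$ by one and return to Step 1.

With $g^k=\lambda F(v^k)$, Step 1 says that

$$u=\sigma x,\qquad a:=-\rho x-\beta g\in N_K(u). \tag{2}$$

The algorithm is **feasible** if it is of type II, or of type I with all $\gamma_j\ge0$. Put $\Gamma=\beta\gamma\sigma+\delta\rho$, and put $\psi=\operatorname{Re}(\rho\Gamma^*)$ on the unit circle. Expansion at $q=1$ gives $\psi=\kappa s+O(s^2)$, where

$$\kappa=\tfrac12+\tilde\rho'(1)-\sigma'(1)-\beta'(1)-\gamma'(1)+\delta(1). \tag{3}$$

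**Example 3.1** In the table, $\rho=1-q$. Unless shown otherwise, $\sigma=\gamma=1$, $\beta=q$ and $\delta=0$.

| Algorithm | Polynomials | $\kappa$ | Feasible |
|---|---|---|---|
| Popov, second stepsize $\alpha\lambda$, $\alpha>0$ | $\delta=\alpha q$ | $\alpha-\frac12$ | yes |
| Forward-reflected-backward | $\beta=(1+\alpha)q-\alpha q^2$ | $\alpha-\frac12$ | yes |
| Golden ratio, parameter $\alpha>1$ | $\sigma=\frac{\alpha-q}{\alpha-1}$ | $\frac1{\alpha-1}-\frac12$ | yes |
| Projected reflected gradient | $\gamma=2-q$ | $\frac12$ | no |
| Adams–Bashforth 3 | $\beta=\frac{23q-16q^2+5q^3}{12}$ | $0$ | yes |
| Adams–Bashforth 4 | $\beta=\frac{55q-59q^2+37q^3-9q^4}{24}$ | $0$ | yes |

**Lemma 3.1** *The function $\psi$ is negative somewhere on the unit circle.*

**Proof.** Write $\Gamma/\rho=(1-q)^{-1}+A$, with $A$ analytic on the closed disc. Since $\Gamma(0)=0$, we have $A(0)=-1$. On the circle $\operatorname{Re}(1-q)^{-1}=1/2$, so $\psi/|\rho|^2=\operatorname{Re}(\Gamma/\rho)$ has mean $-1/2$. ■

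We can therefore write $\psi=\psi_ps^p+O(s^{p+1})$ with $p\ge1$ and $\psi_p\ne0$. In particular, $\kappa>0$ means that $p=1$ and $\psi_1>0$.

Put $\varepsilon=\lambda L$. In Sections 3, 4 and 6, the positive constants $c,C,\varepsilon_0$, the $O$-terms, the windows and a starting index $k_0$ depend only on the five polynomials. We assume $\varepsilon\le\varepsilon_0$, with $\varepsilon_0$ small, and $k\ge k_0$.

Apply Theorem 2.1 to $y=\Delta x$, and define
$$E_k=\max_{0\le j\le r}\max\{G_{k-j},\ \varepsilon^{-1}\|\Delta g^{k-j}\|^2\}.$$

**Proposition 3.1** *We have*

$$E_k\le(1+C\sqrt\varepsilon)E_{k-1},\qquad\|\Delta g^k\|\le C\varepsilon E_{k-1}^{1/2}, \tag{4}$$

$$\|g+a\|+\|u-x\|+\|v-u\|+\lambda\operatorname{res}(u)\le C[E]^{1/2}. \tag{5}$$

**Proof.** Monotonicity of $N_K$ gives $\langle\rho\Delta x+\beta\Delta g,\sigma\Delta x\rangle\le0$. Since $\beta(0)=0$, this yields
$$G_k\le E_{k-1}+C\sqrt\varepsilon\,(G_k+E_{k-1}).$$
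Next, $\|\Delta g\|\le\varepsilon(\|\gamma\sigma\Delta x\|+\|\delta\Delta g\|)$ and $\delta(0)=0$. These two estimates prove (4).

The first two terms in (5) are bounded using $g+a=-\rho x+(1-\beta)g$ and $u-x=(\sigma-1)x$. For type I, $v-u=(\gamma-1)u$. For type II, compare $v=P_K(\gamma u-\delta g)$ with $u=P_K(u+\delta(1)a)$. Finally, $\lambda\operatorname{res}(u)\le\varepsilon\|u-v\|+\|g+a\|$. ■

Below, $\sum$ without limits runs over $m<k\le n$, where $m\ge k_0$, and $\Lambda=\sum E_k$. If $0\le t\le C[E]$, then

$$\sum[t]\le C\sum t+C[E]_m+C[E]_n,\qquad[E]_n\le C[E]_m+C\sqrt\varepsilon\,\Lambda. \tag{6}$$

The first inequality accounts for windows that overlap the endpoints. For the second, sum the bound $\Delta[E]_k\le C\sqrt\varepsilon[E]_{k-1}$ and apply the first inequality to $t=E$.

For the next two propositions, assume that $\psi_p>0$, and that $p=1$ in type II. Put
$$\hat\gamma=\gamma+\delta(1)\Delta,\qquad\hat v=\hat\gamma u .$$
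Let $\Theta$ be the Taylor polynomial of $\hat\gamma/\beta^*$ at $1$ of degree $2p-1$. Then $\Theta(1)=1$, and $s^p$ divides $\beta^*\Theta-\hat\gamma$. The difference $\beta\sigma\hat\gamma-\Gamma$ vanishes in type I and is divisible by $\Delta^2$ in type II. Hence

$$\operatorname{Re}(\rho^*\sigma\Theta)=\psi_ps^p+O(s^{p+1}). \tag{7}$$

The following multipliers supply the memory of our Lyapunov functions.

**Proposition 3.2** *For arbitrarily large integers $J$ there are*
$$M=\sum_{j=1}^Jm_j(1-q^j)^*(1-q^j),\qquad Z=\sum_{0<|j|\le J}z_j(1-q^j),\qquad m_j,z_j>0,$$
*with the following properties:*

1. *$Z=sZ_1$ for a Laurent polynomial $Z_1$ with $Z_1(1)>0$;*
2. *$s^{p+1}$ divides $\beta^*Z-\hat\gamma M$;*
3. *$\operatorname{Re}(\rho^*\sigma Z)\ge cs^{p+1}$ on the unit circle, for some $c>0$.*

**Proof.** Fix an odd integer $\nu\ge\max\{3,p+1\}$. For large $n$, let $\Phi=\sum_{|j|<n}n^{-2}(n-|j|)q^j$ be the normalized Fejér kernel. On the circle, $0\le\Phi\le1$, and $1-\Phi$ is comparable to $s$ for each fixed $n$. Away from $q=1$, $\Phi\to0$ uniformly as $n\to\infty$. Set $J=\nu(n-1)$ and
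$$M=1-\Phi^\nu,\qquad Y=M-(1-\Phi)^\nu,\qquad Z=M+Y(\Theta-1)=(1-\Phi)^\nu+Y\Theta .$$
Both $M$ and $Y$ are nonnegative on the circle and comparable to $s$ near $1$. This gives property 1. Property 2 follows from
$$\beta^*Z-\hat\gamma M=(\beta^*-\hat\gamma)(1-\Phi)^\nu+Y(\beta^*\Theta-\hat\gamma).$$

For property 3, write
$$\operatorname{Re}(\rho^*\sigma Z)=(1-\Phi)^\nu\operatorname{Re}(\rho^*\sigma)+Y\operatorname{Re}(\rho^*\sigma\Theta).$$
The first term is positive for $q\neq1$, by (A2). By (7), on an arc around $1$ that does not depend on $n$, the second term is nonnegative, and it has exact order $s^{p+1}$ at $1$. Off that arc, the sum tends uniformly to $\operatorname{Re}(\rho^*\sigma)>0$.

It remains to check the signs. The coefficients of $\Phi^\nu$ are positive for $|j|\le J$, so $m_j>0$. They are at least $c/n$ for $|j|\le(\nu-\frac12)n$, with $c$ independent of $n$. Indeed, write $j=j_1+\dots+j_\nu$ with $j_1,\dots,j_{\nu-1}$ within $n/(4\nu^2)$ of $j/\nu$. There are at least $cn^{\nu-1}$ such choices, and in each of them every $\Phi_{j_i}$ is at least $1/(4\nu n)$.

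Since $\nu$ is odd, $Y$ is a polynomial in $\Phi$ of degree $\nu-1$ without constant term. The coefficients of $\Delta\Phi$ are at most $n^{-2}$ in modulus, and multiplication by $\Phi$ preserves this bound. Thus $Y(\Theta-1)$ has coefficients $O(n^{-2})$, supported in $|j|\le(\nu-\frac12)n$. Hence $z_j>0$ for large $n$. ■

Fix such multipliers with $J$ large. Define
$$B_j=\langle a,(1-q^j)u\rangle\ge0,\qquad B=\sum_{0<|j|\le J}B_j .$$
Since $B_j\le\langle(1-q^j)a,(1-q^j)u\rangle$, we have $B\le C[E]$. Also $\langle a,Au\rangle=O(B)$ for any fixed Laurent polynomial $A$ with $A(1)=0$ and exponents in $[-J,J]$.

Fix a solution $u^*$ and translate so that $u^*=0$. The algorithm commutes with translations, by (A1). Put
$$g^*=\lambda F(0),\qquad\tilde g=g-g^*,\qquad\tilde a=a+g^*,\qquad\varphi=\langle g^*,u\rangle\ge0 .$$
Then $\rho x+\beta\tilde g+\tilde a=0$ and $\langle a,u\rangle\ge0$.

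Let $R$ be the largest distance from an initial vector to $u^*$, and put $X_k=\|x^k\|^2+[E]_k$. The constant sequence $u^*$ is a run, and each iteration is a Lipschitz map with constant at most $C$. Therefore $X_{k_0}\le CR^2$, and $\|u^k\|+\lambda\operatorname{res}(u^k)\le CR$ for $0\le k\le k_0$.

**Proposition 3.3** *There are scalar sequences $V,W$ and constants $c_0>0$, $c_1\in\mathbb R$ such that*

$$\sum_jz_jB_j+c\|\Delta^{p+1}x\|^2+\langle\beta\Delta g,Z_1\Delta u\rangle\le-\Delta V, \tag{8}$$

$$\langle\tilde g,\hat v\rangle+\langle\tilde a,u\rangle+\psi_p\|\Delta^px\|^2=-\Delta W+O\big(B+[\Delta^{p+1}x]^2+[\Delta^pg][\Delta^px]\big), \tag{9}$$

*where $V=c_0\|\Delta x\|^2+O([\Delta x][\Delta^2x]+B)$ and*

$$W=\tfrac12\|x\|^2+c_1\langle\tilde g,x\rangle+O\big([\varphi]+\|x\|[E]^{1/2}+[E]\big). \tag{10}$$

*Every sequence of the form (10) satisfies $|W-\frac12\|x\|^2|\le\frac14\|x\|^2+C[E]$.*

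**Proof.** Summation by parts gives
$$\sum_jz_jB_j=\langle a,Zu\rangle=\langle\Delta a,Z_1\Delta u\rangle-\Delta\langle a,q^{-1}Z_1\Delta u\rangle ,$$
and the last inner product is $O(B)$. Substitute $\Delta a=-\rho\Delta x-\beta\Delta g$. By Proposition 3.2 and the Fejér–Riesz theorem, $\operatorname{Re}(\rho^*\sigma Z_1)=cs^p+|h|^2$ for a real polynomial $h$ with $h(1)=0$. Lemma 2.1 therefore gives
$$\langle\rho\Delta x,Z_1\sigma\Delta x\rangle=c\|\Delta^{p+1}x\|^2+\|h\Delta x\|^2+\Delta Q,$$
with $Q=\frac12Z_1(1)\|\Delta x\|^2+O([\Delta x][\Delta^2x])$. This proves (8).

For (9), start from
$$\langle\tilde g,\hat v\rangle+\langle\tilde a,\Theta u\rangle=-\langle\rho x,\Theta\sigma x\rangle+\big(\langle\tilde g,\hat\gamma\sigma x\rangle-\langle\beta\tilde g,\Theta\sigma x\rangle\big).$$
By (7) and Lemma 2.1,
$$\langle\rho x,\Theta\sigma x\rangle=\psi_p\|\Delta^px\|^2+O([\Delta^{p+1}x]^2)+\Delta\big(\tfrac12\|x\|^2+O([x][\Delta x])\big).$$
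The bracket is a local form in $(\tilde g,x)$ whose symbol is divisible by $s^p$. So it equals $O([\Delta^pg][\Delta^px])+\Delta Q'$, where $Q'$ is a local form in $(\tilde g,x)$. Up to $O([\tilde g][\Delta x]+[\Delta g][x])$, the form $Q'$ is a multiple of $\langle\tilde g,x\rangle$. Moreover,
$$\langle\tilde a,\Theta u\rangle=\langle\tilde a,u\rangle+\langle a,(\Theta-1)u\rangle+(\Theta-1)\varphi=\langle\tilde a,u\rangle+O(B)+\Delta\,O([\varphi]).$$
By (5), $\|\tilde g\|\le\varepsilon\|v\|\le\varepsilon\|x\|+C[E]^{1/2}$. These estimates yield (9) and (10).

The last assertion follows from this bound on $\tilde g$ and from
$$0\le\varphi\le\langle\tilde a,u\rangle\le C(\varepsilon\|x\|+[E]^{1/2})(\|x\|+[E]^{1/2}).\qquad■$$

**Theorem 3.1** *Let $\kappa>0$, and suppose that the algorithm is feasible or that $K=H$. There is $\varepsilon_0>0$, depending only on the algorithm, such that the following holds for $\lambda L\le\varepsilon_0$. If $F$ is pseudo-monotone on $K$, then every run satisfies*
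$$\sup_k\|u^k-u^*\|^2+\lambda^2\sum_{k\ge0}\operatorname{res}(u^k)^2\le CR^2 .$$
*If $F$ is also sequentially weakly continuous on $K$, then $\{u^k\}$ and $\{v^k\}$ converge weakly to the same solution.*

**Proof.** Here $p=1$ and $v^k\in K$. By pseudo-monotonicity, both terms of
$$\Pi:=\langle g,v\rangle+\langle a,u\rangle$$
are nonnegative. Put $S=\|\Delta^2x\|^2+B$, so that $S\le C[E]$. In (8), the term containing $\Delta g$ is $O(\varepsilon[E])$, and $|V|\le C[E]$. Summing and using (6), we get

$$\sum[S]\le C[E]_m+C\sqrt\varepsilon\,\Lambda. \tag{11}$$

We next show that

$$|\langle g,v-\hat v\rangle|\le C\big(\varepsilon[E]+[E]^{1/2}[S]^{1/2}\big). \tag{12}$$

In type I, $v=\hat v$. In type II, write $\hat\gamma'(1)=j+t$ with $j\in\mathbb Z$ and $0\le t<1$. The point $y^k=(1-t)u^{k-j}+tu^{k-j-1}$ lies in $K$, and $y-\hat v=O([\Delta^2x])$. By (2),
$$\gamma u-\delta g-\hat v-\delta(1)a=(\delta(1)\beta-\delta)g+\delta(1)(\tilde\rho-\sigma)\Delta x .$$
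Both polynomials on the right vanish at $1$. Thus $v=P_K(y+\delta(1)a+\xi)$ with $\xi=O([\Delta^2x]+[\Delta g])$. Testing this projection at $y$ gives
$$\|y-v\|^2+\delta(1)\langle a,u-v\rangle\le\|\xi\|\|y-v\|+\delta(1)\langle a,u-y\rangle .$$
Here $\langle a,u-v\rangle\ge0$ and $\langle a,u-y\rangle=O(B)$. Consequently,
$$\|v-\hat v\|^2+\langle a,u-v\rangle\le C([S]+\varepsilon^2[E]).$$
Now (12) follows from (5) and the identity
$$\langle g,v-\hat v\rangle=\langle g+a,v-\hat v\rangle+\langle a,u-v\rangle+\langle a,\hat v-u\rangle .$$

We have $\langle\tilde g,\hat v\rangle+\langle\tilde a,u\rangle=\langle g,\hat v\rangle+\langle a,u\rangle+(1-\hat\gamma)\varphi$. The last term can be absorbed into $\Delta W$ without changing the form (10). Hence (9) and (12) give

$$\Pi+\kappa\|\Delta x\|^2=-\Delta W+O\big(\varepsilon[E]+[E]^{1/2}[S]^{1/2}\big). \tag{13}$$

Use $[E]^{1/2}[S]^{1/2}\le\eta[E]+\eta^{-1}[S]$ for $0<\eta<1$, sum, and apply (6) and (11). This yields
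$$\tfrac14\|x^n\|^2+\sum(\Pi+\kappa\|\Delta x\|^2)\le C\eta^{-1}X_m+C(\eta+\eta^{-1}\sqrt\varepsilon)\Lambda .$$
By (4), $E\le C[\Delta x]^2+C\varepsilon[E]$. So (6) also gives $\Lambda\le C\sum\|\Delta x\|^2+C[E]_m$. Choosing first $\eta$ and then $\varepsilon_0$ small, we conclude that

$$X_n+\sum(\Pi+[E])\le CX_m. \tag{14}$$

Together with (5), this proves the first assertion.

Now let $u^k\rightharpoonup\bar u$ along a subsequence, along which we take the following limits. Since $\operatorname{res}(u^k)\to0$,
$$\limsup\langle F(u^k),u^k-y\rangle\le0\quad\forall y\in K .$$
Suppose that $\bar u$ is not a solution. By Minty's lemma, $\langle F(y),\bar u-y\rangle>0$ for some $y\in K$. For any $y'\in K$, the same inequality holds at $y_t=(1-t)y+ty'$ for a small $t>0$. Pseudo-monotonicity then gives $\langle F(u^k),u^k-y_t\rangle\ge0$ eventually. This is a convex combination of two terms with nonpositive upper limits, so both terms tend to zero. Subtracting them and using weak continuity, we get $\langle F(\bar u),y'-y\rangle=0$ for all $y'\in K$. Hence $\bar u$ is a solution after all, a contradiction.

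Every weak cluster point $\bar u$ is therefore a solution. By (1) and Minty's lemma, $\langle F(u^*),\bar u-u^*\rangle=0$. Thus $\varphi_k\to0$. Since $\Pi_k\to0$, also $\langle\tilde g,x\rangle=\langle g,v\rangle-\varphi+o(1)\to0$. By (13) and (14), $W_k$ converges. Now (10) shows that $\|x^k-u^*\|$ converges for every solution $u^*$. Opial's lemma and (5) complete the proof. ■

## 4 Linear Convergence Analysis

The same estimate gives a linear rate, without weak continuity.

**Theorem 4.1** *Let the algorithm and the stepsize be as in Theorem 3.1, and let $F$ be $\mu$-strongly pseudo-monotone on $K$. Then*
$$\|u^k-u^*\|\le CR\exp(-c\min\{1,\lambda\mu\}k).$$

**Proof.** Put $\mu'=\min\{1,\lambda\mu\}$. We have $\Pi\ge\lambda\mu\|v\|^2$ and $X\le C(\|v\|^2+[E])$. Hence (14) gives $\mu'\sum X_k\le CX_m$. Some $j\in(m,m+\ell]$ thus satisfies $X_j\le CX_m/(\mu'\ell)$. By (14) again, $X_{m+\ell}\le CX_j$. So $X$ is halved every $\lceil C/\mu'\rceil$ iterations, and it grows by at most a constant factor in between. ■

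**Remark 4.1** The exponent is linear in $\lambda\mu$, whereas the one obtained in [6] is quadratic. The linear order was previously obtained for operator extrapolation in [9].

## 5 Divergence Analysis

We identify $\mathbb R^2$ with $\mathbb C$. The function $(\rho/\Gamma)(e^{-\nu})$ has real Taylor coefficients, and its real part on the imaginary axis is $\psi/|\Gamma|^2$. Therefore

$$(\rho/\Gamma)(e^{-\nu})=\nu-\kappa\nu^2+O(\nu^3). \tag{15}$$

In particular, $\kappa=0$ exactly when the algorithm is at least second-order accurate for linear equations $\dot u=-F(u)$.

**Proposition 5.1** *Let $\kappa\le0$. For all $\lambda,L>0$ there is an $L$-Lipschitz, strongly pseudo-monotone operator on $K=\mathbb R^2$, vanishing at $0$, for which some run diverges exponentially.*

**Proof.** By Lemma 3.1, there is $\omega\in(0,\pi)\cap2\pi\mathbb Q$ such that $b:=-\frac12\operatorname{Re}(\Gamma/\rho)(e^{i\omega})>0$. For small $t>0$ put $h_k=1+t\cos\omega k$, and let $T$ be its period. Suppose that a complex sequence $y$ satisfies

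$$\rho y+\zeta h\,\Gamma y=0. \tag{16}$$

Then $x=\beta y$, $g=-\rho y$ and $v=\Gamma y$ obey the recursions of the algorithm with $K=H$, and $g^k=\zeta h_kv^k$. We first find a growing solution of (16), and then an operator with these values.

Seek $y^k=e^{\nu k}\eta_k$, with $\eta$ of period $T$ and mean $1$. Equation (16) becomes
$$\rho(e^{-\nu}q)\eta+\zeta h\,\Gamma(e^{-\nu}q)\eta=0 .$$
At $\zeta=0$ it has the solution $\nu=0$, $\eta=1$. The derivative there is $(\dot\nu,\dot\eta)\mapsto\dot\nu+\rho\dot\eta$. It is bijective, since $\rho$ is invertible on periodic sequences of mean zero. The implicit function theorem gives an analytic solution with
$$\nu=-\zeta+O(\zeta^2),\qquad\eta=1-\zeta\rho^{-1}(h-1)+O(\zeta^2).$$
Taking the mean of the equation, we find $(\rho/\Gamma)(e^{-\nu})=-\zeta-bt^2\zeta^2+O(\zeta^3)$. By (15),
$$\nu=-\zeta+(\kappa-bt^2)\zeta^2+O(\zeta^3).$$
Choose $\zeta=\theta^3-i\theta$ with $\theta>0$ small. Then
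$$\nu=i\theta+(bt^2-\kappa)\theta^2+O(\theta^3),$$
so $\operatorname{Re}\nu>0$. By continuity, there are arbitrarily small $\theta$ for which $T\operatorname{Im}\nu=2\pi/n$ with $n\in\mathbb N$.

The arguments $\alpha_k=k\operatorname{Im}\nu+\operatorname{Arg}(\Gamma(e^{-\nu}q)\eta)_k$ of the points $v^k$ satisfy
$$\alpha_{k+T}=\alpha_k+2\pi/n,\qquad\alpha_{k+1}-\alpha_k=\theta(1+O(t))+O(\theta^2),$$
where the $O(t)$ term is uniform in $t$ and $\theta$. Taking $t$ and then $\theta$ small makes these increments at least $\theta/2$. The piecewise linear function $\tilde h$ with $\tilde h(\alpha_k)=h_k$ is then $2\pi$-periodic, takes values in $[\frac12,2]$, and is $(4t/\theta)$-Lipschitz. Define
$$\lambda F(z)=\zeta\,\tilde h(\arg z)\,z,\qquad F(0)=0 .$$
Its Lipschitz constant is at most $4\theta+8t$, which we may take below $\lambda L$.

If $\langle F(z),z'-z\rangle\ge0$, then $\langle\zeta z,z'-z\rangle\ge0$, and hence $\langle\zeta z',z'-z\rangle\ge\theta^3|z'-z|^2$. So $F$ is strongly pseudo-monotone. Since $\lambda F(v^k)=g^k$, the sequences above form a run, and $|u^k|$ grows like $e^{k\operatorname{Re}\nu}$. ■

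**Proposition 5.2** *Suppose that the algorithm is not feasible. For all $\lambda,L>0$ there are a finite-dimensional $H$, a compact convex $K$, and an $L$-Lipschitz $F:H\to H$ that is strongly pseudo-monotone on $K$, for which some run is periodic and nonconstant.*

**Proof.** The algorithm is of type I, and some coefficient of $\gamma$ equals $-c_*<0$. Choose a prime $T>\deg\gamma$ such that $\beta$ vanishes at no $T$-th root of unity. Let $\mathbf e_k$, with $k$ taken modulo $T$, be the standard basis of $\mathbb R^T$. For large $n$ put $\theta=2\pi/(nT)$ and $\eta=\theta^{3/2}$. Constants in this proof may depend on $\varepsilon=\lambda L$, but not on $n$. Let
$$H=\mathbb C\times\mathbb R^T,\qquad K=K_1\times\eta\operatorname{conv}\{\mathbf e_k\},\qquad K_1=\{|z|\le2\}.$$

We prescribe the run
$$u^k=\big(e^{ik\theta}/\gamma(e^{-i\theta}),\ \eta\mathbf e_k\big)\in K,\qquad v^k=(\gamma u)^k=\big(e^{ik\theta},\ \eta(\gamma\mathbf e)_k\big).$$
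Each $v^k$ has a coordinate equal to $-c_*\eta$ in $\mathbb R^T$, so $\operatorname{dist}(v^k,K)\ge c_*\eta$. Solving $\sigma x=u$ and $\rho x+\beta g=0$ in periodic sequences gives
$$g^k=(\zeta e^{ik\theta},\eta b_k),\qquad\zeta=-(\rho/\Gamma)(e^{-i\theta})=-i\theta+O(\theta^2),$$
where $b_k$ is $T$-periodic and independent of $n$. These sequences satisfy (2) with $a=0$. It remains to construct $F$ with $\lambda F(v^k)=g^k$.

Let $\Xi:\mathbb R\to\mathbb R^T$ be piecewise linear with $\Xi(k)=b_k-\frac\varepsilon2(\gamma\mathbf e)_k$. Put $\chi(z)=\min\{1,(2|z|-1)_+\}$ and $f(z)=\eta\chi(z)\Xi(\theta^{-1}\arg z)$. Define
$$F_0(z,y)=\big((\theta^2-i\theta)z,\ \tfrac\varepsilon2y+f(z)\big),$$
$$\lambda F(z,y)=F_0(z,y)+\min\Big\{1,\frac{\operatorname{dist}((z,y),K)}{c_*\eta}\Big\}\big((\zeta-\theta^2+i\theta)P_{K_1}z,\ 0\big).$$
Then $\lambda F(v^k)=g^k$, and $\lambda F=F_0$ on $K$. The Lipschitz constant of $\lambda F$ is $\frac\varepsilon2+O(\theta+\eta/\theta+\theta^2/\eta)$, which is below $\varepsilon$ for large $n$.

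To check pseudo-monotonicity, let $(z,y)$ and $(z+\xi,y+\upsilon)$ lie in $K$, and assume that $A:=\langle F_0(z,y),(\xi,\upsilon)\rangle\ge0$. Then $\|\upsilon\|\le2\eta$, and the definition of $A$ gives
$$\theta|\langle iz,\xi\rangle|\le A+2\theta^2|\xi|+C\eta\|\upsilon\| .$$
We also have
$$\|f(z+\xi)-f(z)\|\le C\eta|\xi|+C\eta\theta^{-1}|\langle iz,\xi\rangle| .$$
This is immediate if $|\xi|\ge1/4$ or $\chi(z)=0$. In the remaining case $|z|\ge1/2$, and the angle between $z$ and $z+\xi$ is at most $C|\langle iz,\xi\rangle|$.

Combining these bounds, for large $n$,
$$\|f(z+\xi)-f(z)\|\,\|\upsilon\|\le C\theta^{3/2}|\xi|\|\upsilon\|+C\theta(A+\|\upsilon\|^2)\le A+\tfrac{\theta^2}2|\xi|^2+\tfrac\varepsilon4\|\upsilon\|^2 .$$
Therefore
$$\begin{aligned}\langle F_0(z+\xi,y+\upsilon),(\xi,\upsilon)\rangle&=A+\theta^2|\xi|^2+\tfrac\varepsilon2\|\upsilon\|^2+\langle f(z+\xi)-f(z),\upsilon\rangle\\&\ge\tfrac{\theta^2}2|\xi|^2+\tfrac\varepsilon4\|\upsilon\|^2 .\end{aligned}$$
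So $F$ is strongly pseudo-monotone on $K$. A solution exists because $K$ is compact. ■

Theorem 3.1 and the last two propositions together give our main result.

**Theorem 5.1** *For an algorithm satisfying (A1)–(A3), the following statements are equivalent. All problems are assumed solvable, with $F$ being $L$-Lipschitz on $H$.*

*(a) The algorithm is feasible and $\kappa>0$.*

*(b) There is $\varepsilon_0>0$ such that, for $\lambda L\le\varepsilon_0$, every run converges weakly to a solution whenever $F$ is pseudo-monotone and sequentially weakly continuous on $K$.*

*(c) For at least one pair $\lambda,L>0$, every run converges on every finite-dimensional problem with $F$ strongly pseudo-monotone on $K$.*

*If only problems with $K=H$ are considered, the equivalence holds with (a) replaced by $\kappa>0$.*

## 6 The Monotone Case

For monotone operators, the sign of the first nonzero coefficient $\psi_p$ takes the place of both conditions in (a). We need the following interpolation identity. Here $\|\cdot\|_1$ is the sum of the moduli of the coefficients.

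**Lemma 6.1** *For every integer $\ell\ge1$ there are polynomials $U,U'$ of degree at most $p\ell$ with*
$$\Delta=U+U'\Delta^p,\qquad\|U\|_1\le2^p/\ell,\qquad\|U'\|_1\le\ell^{p-1}.$$

**Proof.** Let $A=\ell^{-1}(1+q+\dots+q^{\ell-1})$. Then $\|\Delta A\|_1=2/\ell$, and $1-A=\Delta A_1$ with $\|A_1\|_1\le\ell$. Take $U=\Delta(1-(1-A)^{p-1})$ and $U'=A_1^{p-1}$. ■

**Proposition 6.1** *Let the algorithm be of type I with $\psi_p>0$, and let $F$ be monotone on $H$. Put*
$$D_j=\langle(1-q^j)g,(1-q^j)v\rangle\ge0,\qquad S=\|\Delta^{p+1}x\|^2+B+\sum_{j=1}^JD_j .$$
*If $\varepsilon_0$ is small enough, then $[E]_n+\sum S\le C[E]_m$ for all $n>m\ge k_0$.*

**Proof.** For $j\ge1$, the polynomial $2^{1-j}\Delta^j$ is the difference of two polynomials with nonnegative coefficients summing to one. Applying Lemma 2.2 to both, we obtain

$$\|\Delta^jg\|\le\varepsilon\|\Delta^jv\|+C\sqrt\varepsilon\,[S]^{1/2},\qquad j=p,\ p+1. \tag{17}$$

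View $\langle\beta\Delta g,Z_1\Delta u\rangle-\sum_jm_jD_j$ as a local form in $(\Delta g,\Delta x)$. Its symbol is $(\beta^*Z-\gamma M)\sigma/s$, which is divisible by $s^p$. By Lemma 2.1 and (17), this form equals
$$O([\Delta^{p+1}g][\Delta^{p+1}x])+\Delta\,O(\varepsilon[E])=O(\sqrt\varepsilon[S])+\Delta\,O(\varepsilon[E]).$$
Insert this into (8), and use $[S]_k\le\sum_{|j|\le w}S_{k+j}=(2w+1)S_k+\Delta\,O([S])_k$. For small $\varepsilon$ we obtain a modified sequence $V$ with

$$\Delta V\le-cS,\qquad V=c_0\|\Delta x\|^2+O\big([\Delta x][\Delta^2x]+[S]+\varepsilon[E]\big). \tag{18}$$

In particular, $|V|\le C[E]$. We fix the window of $[E]$ from now on.

To bound $[E]_n$, it suffices to consider indices $n$ at which $\mathcal E:=[E]_n$ is the maximum of $[E]$ over $[m,n]$. We use three constants: a large integer $\ell$, a block length $\ell_1$ much larger than $p\ell$ and all windows, and a large multiple $\ell_2$ of $\ell_1$. They are chosen in this order, before $\varepsilon_0$. By (4), we may assume that $[E]$ at most doubles in $\ell_2$ iterations.

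If $n-m\le\ell_2$, then $\mathcal E\le2[E]_m$. Otherwise $\mathcal E/2\le[E]_k\le\mathcal E$ on $[n-\ell_2,n]$. By (18), the sum of $S$ over $(n-\ell_2,n]$ is at most $C\mathcal E$. On some block of length $\ell_1$, this sum is therefore at most $C\mathcal E\ell_1/\ell_2$.

In type I we have $\|\Delta g\|\le\varepsilon\|\gamma\sigma\Delta x\|$, so $[E]$ is bounded by $C\|\Delta x\|^2$ at a nearby index. Hence some $k$ within a fixed distance of the middle of the block has $\|\Delta x^k\|^2\ge c\mathcal E$. At this index, Lemma 6.1 applied to $\Delta x$ gives
$$[\Delta^2x]_k\le C\big(\ell^{-1}+\ell^{p-1}\sqrt{\ell_1/\ell_2}\big)\sqrt{\mathcal E},\qquad[S]_k\le C\mathcal E\ell_1/\ell_2 .$$
For suitable $\ell,\ell_2$ and $\varepsilon_0$, (18) now yields $V_k\ge c\mathcal E$. Since $V_k\le V_m\le C[E]_m$, we obtain $\mathcal E\le C[E]_m$. Summing (18) gives the bound on $\sum S$. ■

**Theorem 6.1** *For an algorithm of type I satisfying (A1) and (A2), the following statements are equivalent.*

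*(a) $\psi_p>0$.*

*(b) For all small $\lambda$, every run converges on the problem $K=\mathbb C$, $F(z)=iz$.*

*(c) There is $\varepsilon_0>0$ such that, for $\lambda L\le\varepsilon_0$, every run converges weakly to a solution of every solvable $\mathrm{VI}(K,F)$ with $F$ monotone and $L$-Lipschitz on $H$.*

*When they hold, $\varepsilon_0$ can be chosen so that the runs in (c) satisfy*

$$\operatorname{res}(u^k)\le\frac{CR}{\lambda\,k^{1/(2p)}},\qquad k\ge1. \tag{19}$$

*For fixed $\lambda$ and $L$, this worst-case order in $k$ cannot be improved.*

**Proof.** Clearly (c) implies (b).

Consider $\lambda F(z)=itz$ with $t>0$ small. It has a run $x^k=e^{\nu k}$, where $(\rho/\Gamma)(e^{-\nu})=-it$ and $\nu=-it+O(t^2)$. The real part of $(\rho/\Gamma)(e^{-i\omega})$ is $\psi_p\omega^{2p}(1+o(1))$. Taking real parts in the equation and using (15), we get
$$\operatorname{Re}\nu=-\psi_pt^{2p}(1+o(1)).$$
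If $\psi_p<0$, this run diverges, so (b) implies (a). If $\psi_p>0$ and $k$ is large, the choice $t=k^{-1/(2p)}\le\lambda L$ gives $\lambda\operatorname{res}(u^k)\ge cRk^{-1/(2p)}$. This proves the last assertion.

Assume (a). Now $\hat v=v$, and both terms of $\Pi:=\langle\tilde g,v\rangle+\langle\tilde a,u\rangle$ are nonnegative. By (9) and (17),
$$\Pi+\psi_p\|\Delta^px\|^2=-\Delta W+O\big([S]+\sqrt\varepsilon\,[\Delta^px]^2\big).$$
Sum this identity and apply (6) and Propositions 3.3 and 6.1. We obtain

$$\sup_k\|x^k\|^2+\sum_{k>k_0}(\Pi_k+\|\Delta^px^k\|^2)\le CR^2. \tag{20}$$

It also follows that $W_k$ converges.

For large $k$, apply Lemma 6.1 to $x$ with $\ell=\lceil k^{1/(2p)}\rceil$. Young's convolution inequality and (20) give
$$\sum_{k/2<j\le k}\|\Delta x^j\|^2\le C(k\ell^{-2}+\ell^{2p-2})R^2\le CR^2k^{1-1/p}.$$
So $[E]_j\le CR^2k^{-1/p}$ for some $j\in(k/2,k]$. Proposition 6.1 transfers this bound to $j=k$, and (5) proves (19).

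For $y\in K$, monotonicity gives $\langle F(y),y-u^k\rangle\ge-\operatorname{res}(u^k)\|y-u^k\|$. By Minty's lemma, every weak cluster point is a solution. Finally, $0\le\varphi\le\Pi$, $0\le\langle\tilde g,v\rangle\le\Pi$, and $\Pi_k\to0$. Thus (10) shows that $\|x^k-u^*\|$ converges for every solution $u^*$, and Opial's lemma gives (c). ■

**Corollary 6.1** *Let a type I algorithm satisfy the equivalent statements of Theorem 6.1. It has the pseudo-monotone convergence property (b) of Theorem 5.1 if and only if $p=1$ and all $\gamma_j\ge0$.*

**Example 6.1** For the two Adams–Bashforth methods of Example 3.1,
$$\psi=\tfrac38s^2-\tfrac5{24}s^3\qquad\text{and}\qquad\psi=\tfrac{13}{24}s^3-\tfrac3{16}s^4 .$$
With small stepsizes they solve all the constrained monotone problems of Theorem 6.1. Their last-iterate residuals have worst-case orders $k^{-1/4}$ and $k^{-1/6}$. By Proposition 5.1, no stepsize makes them converge on all strongly pseudo-monotone $L$-Lipschitz equations in the plane.

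## 7 Conclusion

For algorithms satisfying (A1)–(A3), small-stepsize convergence on pseudo-monotone problems is decided by feasibility and the sign of the number (3). For type I algorithms and operators monotone on $H$, it is decided by the sign of $\psi_p$.

Three questions remain open here. First, our $\varepsilon_0$ is not optimized, and we do not determine the largest admissible stepsize, which [6] asks for in the case of Popov's algorithm. Second, the operator in Proposition 5.2 is pseudo-monotone on $K$ only. We do not know whether non-feasible algorithms with $\kappa>0$ solve all constrained problems in which $F$ is pseudo-monotone on the whole of $H$. Third, it would be useful to extend Theorem 5.1 to algorithms with several operator values per iteration.

## References

1. Boţ R.I., Csetnek E.R., Vuong P.T.: The forward-backward-forward method from continuous and discrete perspective for pseudo-monotone variational inequalities in Hilbert spaces. Eur. J. Oper. Res. **287**, 49–60 (2020)
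2. Cai Y., Oikonomou A., Zheng W.: Finite-time last-iterate convergence for learning in multi-player games. NeurIPS **35** (2022)
3. Cai Y., Zheng W.: Accelerated single-call methods for constrained min-max optimization. ICLR (2023)
4. Dahlquist G.: G-stability is equivalent to A-stability. BIT **18**, 384–401 (1978)
5. Gorbunov E., Taylor A., Gidel G.: Last-iterate convergence of optimistic gradient method for monotone variational inequalities. NeurIPS **35** (2022)
6. Hai L.T.T., Trinh T.Q., Vuong P.T.: A refined convergence analysis of Popov's algorithm for pseudo-monotone variational inequalities. Preprint (2023)
7. Hairer E., Wanner G.: Solving Ordinary Differential Equations II, 2nd ed. Springer, Berlin (1996)
8. Kinderlehrer D., Stampacchia G.: An Introduction to Variational Inequalities and Their Applications. Academic Press, New York (1980)
9. Kotsalis G., Lan G., Li T.: Simple and optimal methods for stochastic variational inequalities, I: operator extrapolation. SIAM J. Optim. **32**, 2041–2073 (2022)
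10. Lessard L., Recht B., Packard A.: Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim. **26**, 57–95 (2016)
11. Malitsky Y.: Projected reflected gradient methods for monotone variational inequalities. SIAM J. Optim. **25**, 502–520 (2015)
12. Malitsky Y.: Golden ratio algorithms for variational inequalities. Math. Program. **184**, 383–410 (2020)
13. Malitsky Y., Tam M.K.: A forward-backward splitting method for monotone inclusions without cocoercivity. SIAM J. Optim. **30**, 1451–1472 (2020)
14. Nevanlinna O., Odeh F.: Multiplier techniques for linear multistep methods. Numer. Funct. Anal. Optim. **3**, 377–423 (1981)
15. Ou H., Themelis A., Latafat P.: An adaptive linesearch-free method for monotone variational inequalities under local Lipschitz continuity. arXiv:2609.15936 (2026)
16. Popov L.D.: A modification of the Arrow–Hurwicz method for search of saddle points. Math. Notes **28**, 845–848 (1980)
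17. Ranocha H.: On strong stability of explicit Runge–Kutta methods for nonlinear semibounded operators. arXiv:1811.11601 (2018)
18. Soe S., Tam M.K., Vetrivel V.: GRAAL for variational inequalities revisited: sharp parameter range and adaptive step sizes. arXiv:2610.34975 (2026)
19. Vuong P.T.: On the weak convergence of the extragradient method for solving pseudo-monotone variational inequalities. J. Optim. Theory Appl. **176**, 399–409 (2018)
20. Zames G., Falb P.L.: Stability conditions for systems with monotone and slope-restricted nonlinearities. SIAM J. Control **6**, 89–108 (1968)
21. Zarantonello E.H.: Projections on convex sets in Hilbert space and spectral theory. In: Contributions to Nonlinear Functional Analysis, 237–424. Academic Press, New York (1971)
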